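\documentclass[aps,pre,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{parskip}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\VS}{\mathrm{VS}}

\begin{document}

\title{Why Does the Vendi Score Bound LCR?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A similarity matrix can be turned into an effective number of elements in two ways.
The Leinster-Cobbold-Reeve diversity (LCR) uses its row sums, and the Vendi score (VS) uses its eigenvalues.
Nguyen et al.\ proved that VS is at least LCR at every order $q\geq0$, and at negative orders if the matrix has full rank.
Their proof has three lemmas and five cases and rests on the Araki-Lieb-Thirring inequality.
Here we give a proof of a few lines from the spectral theorem and Jensen's inequality for real numbers.
Jensen's inequality is applied to each row when $q\leq2$ and to each eigenvector when $q\geq2$.
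With VS taken over the nonzero eigenvalues, as is usual, the same proof removes the full-rank hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

Entropy is a standard way to say how many different things a dataset effectively contains.
When every element occurs only once, frequencies alone cannot answer this question, and the similarities among the elements must be used too.
Two such similarity-sensitive entropies, or sentropies, are the Leinster-Cobbold-Reeve diversity (LCR) \cite{leinster2012,reeve2016} and the Vendi score (VS) \cite{friedman2023,pasarkar2024}.

Nguyen et al.\ \cite{nguyen2025} compared the two on 53 datasets, and their main theorem says that VS bounds LCR from above.
Their proof relies on a trace inequality for powers of non-commuting matrices.
Is such a tool necessary?
We show that it is not.
The squared entries of the eigenvectors supply two sets of probability weights, and averaging with one set or the other gives the bound at every order.

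\section{Related Work}

\subsection{Traditional entropy}

The Hill number of order $q$ of a probability vector $\mathbf p$ is $(\sum_{p_i>0}p_i^q)^{1/(1-q)}$ \cite{hill1973}.
It is the exponential of the R\'enyi entropy.
Its values at $q=1$ and $q=\pm\infty$ are defined as limits, and the same goes for the two generalizations below.

\subsection{Sentropy}

Throughout, $Z$ is a real symmetric positive semi-definite (PSD) $n\times n$ matrix with $0\leq Z_{ij}\leq1$ and $Z_{ii}=1$.
Its row sums are $r_i=\sum_jZ_{ij}\geq1$.
Its \emph{nonzero} eigenvalues, listed with multiplicity, are $\lambda_1,\dots,\lambda_m$.
They are positive and sum to $n$.

\subsubsection{LCR}

On the uniform distribution, the diversity of Leinster and Cobbold \cite{leinster2012} is
\begin{equation}\label{eq:LCR}
D_q(Z,\tfrac1n)=\Bigg(\frac1n\sum_{i=1}^n\Big(\frac{r_i}{n}\Big)^{q-1}\Bigg)^{\frac1{1-q}},
\qquad
D_1(Z,\tfrac1n)=\exp\Bigg(-\frac1n\sum_{i=1}^n\log\frac{r_i}{n}\Bigg).
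\end{equation}
Its limits at $q=+\infty$ and $q=-\infty$ are $n/\max_ir_i$ and $n/\min_ir_i$.

\subsubsection{VS}

The Vendi score \cite{friedman2023,pasarkar2024} is the Hill number of the spectrum of $Z/n$:
\begin{equation}\label{eq:VS}
\VS_q(Z)=\Bigg(\sum_{k=1}^m\Big(\frac{\lambda_k}{n}\Big)^{q}\Bigg)^{\frac1{1-q}},
\qquad
\VS_1(Z)=\exp\Bigg(-\sum_{k=1}^m\frac{\lambda_k}{n}\log\frac{\lambda_k}{n}\Bigg).
\end{equation}
Its limits at $q=+\infty$ and $q=-\infty$ are $n/\max_k\lambda_k$ and $n/\min_k\lambda_k$.
Its logarithm was studied earlier as a matrix-based R\'enyi entropy \cite{giraldo2012}.

Omitting zero eigenvalues is part of the definition in \cite{pasarkar2024}.
We keep this convention for $q<0$, as does the code in the appendix of \cite{nguyen2025}.
In all the cases covered by the theorem of \cite{nguyen2025}, Eq.~\eqref{eq:VS} is exactly the quantity bounded there; for example, $\VS_0(Z)=\operatorname{rank}Z$.

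\subsection{Earlier proofs and ideas}

The only earlier proof of the full bound that we know of is that of Nguyen et al.\ \cite{nguyen2025}.
With $R=\operatorname{diag}(r_1,\dots,r_n)$, they show that $R-Z$ is PSD, deduce that $M=R^{-1/2}ZR^{-1/2}$ has its spectrum in $[0,1]$, and apply both directions of the Araki-Lieb-Thirring inequality \cite{lieb1976,araki1990} to $Z=R^{1/2}MR^{1/2}$.
This covers $0<q<1$ and $1<q<\infty$.
Four further cases cover the remaining orders (Table~\ref{table:proofs}).
Their appendix has direct proofs for $q=2$ and $q=3$, and a proof for integers $q\geq2$ from an inequality of Hoffman \cite{hoffman1967}.

Two elementary estimates below have counterparts in \cite{nguyen2025}.
The bound $Z_{ij}^2\leq Z_{ij}$ is the basis of their proof for $q=2$.
Our Eq.~\eqref{eq:rayleigh}, proved here in one line, is the familiar positivity of the graph Laplacian $R-Z$ (their Lemma~1) tested on an eigenvector.

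Applying Jensen's inequality with squared eigenvector entries as weights is also an old idea.
It underlies Peierls' inequality \cite{peierls1938} and the two Berezin-Lieb inequalities \cite{berezin1972,lieb1973}, whose proofs likewise average over one index or the other.
Weights of the form $\lambda_ku_{ik}^2$ appear in the work of Nussbaum and Szko{\l}a \cite{nussbaum2009}.
Our contribution is the observation that this device carries the first estimate to all $q\leq2$ and the second to all $q\geq2$.
No result cited in this subsection is assumed below.

\section{Theorem: VS bounds LCR at every order}\label{sec:theorem}

The following statement contains Theorem~1 of \cite{nguyen2025}, which also assumes that $Z$ has full rank when $q<0$.

\begin{thm}\label{thm:main}
Let $n\geq1$, and let $Z$ be a real symmetric PSD $n\times n$ matrix with entries in $[0,1]$ and unit diagonal.
Then for every $q\in[-\infty,+\infty]$,
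\begin{equation}
\VS_q(Z)\geq D_q(Z,\tfrac1n).
\end{equation}
\end{thm}

We use Jensen's inequality in its finite form.
If $w_j\geq0$ and $\sum_jw_j=1$, then $\varphi(\sum_jw_jx_j)\leq\sum_jw_j\varphi(x_j)$ for convex $\varphi$, and the reverse holds for concave $\varphi$.

\begin{lem}\label{lem:jensen}
Let $Z$ be as in Theorem~\ref{thm:main}, and let $\varphi:(0,\infty)\to\mathbb R$ be increasing and either concave or convex.
Then
\begin{equation}\label{eq:lemma}
\sum_{k=1}^m\lambda_k\,\varphi(\lambda_k)\leq\sum_{i=1}^n\varphi(r_i).
\end{equation}
\end{lem}

\begin{proof}
Write $Z=\sum_k\lambda_ku_ku_k^\intercal$ with real orthonormal vectors $u_k=(u_{1k},\dots,u_{nk})^\intercal$.
Then
\begin{equation}\label{eq:weights}
\sum_iu_{ik}^2=1\quad\text{for each }k,
\qquad\qquad
\sum_k\lambda_ku_{ik}^2=Z_{ii}=1\quad\text{for each }i.
\end{equation}

Suppose $\varphi$ is concave, and fix $i$.
Since $0\leq Z_{ij}\leq1$,
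\begin{equation}\label{eq:square}
\sum_k(\lambda_ku_{ik}^2)\,\lambda_k=(Z^2)_{ii}=\sum_jZ_{ij}^2\leq r_i.
\end{equation}
Apply the increasing function $\varphi$, and use Jensen's inequality with the weights $\lambda_ku_{ik}^2$:
\begin{equation}\label{eq:row}
\sum_k\lambda_ku_{ik}^2\,\varphi(\lambda_k)\leq\varphi(r_i).
\end{equation}
By Eq.~\eqref{eq:weights}, summing over $i$ gives Eq.~\eqref{eq:lemma}.

Suppose $\varphi$ is convex, and fix $k$.
Since $Z_{ij}=Z_{ji}\geq0$,
\begin{equation}\label{eq:rayleigh}
\lambda_k=\sum_{i,j}Z_{ij}u_{ik}u_{jk}\leq\sum_{i,j}Z_{ij}\frac{u_{ik}^2+u_{jk}^2}{2}=\sum_iu_{ik}^2\,r_i.
\end{equation}
Apply the increasing function $\varphi$, and use Jensen's inequality with the weights $u_{ik}^2$:
\begin{equation}\label{eq:column}
\varphi(\lambda_k)\leq\sum_iu_{ik}^2\,\varphi(r_i).
\end{equation}
By Eq.~\eqref{eq:weights}, multiplying by $\lambda_k$ and summing over $k$ gives Eq.~\eqref{eq:lemma}.
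\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For real $q$, let $\varphi(x)=x^{q-1}/(q-1)$, or $\varphi(x)=\log x$ if $q=1$.
The derivative $\varphi'(x)=x^{q-2}$ is positive and monotone.
Thus $\varphi$ is strictly increasing, and it is concave for $q\leq2$ and convex for $q\geq2$.
By Lemma~\ref{lem:jensen},
\begin{equation}\label{eq:finish}
\varphi\bigg(\frac{n}{\VS_q(Z)}\bigg)
=\frac1n\sum_k\lambda_k\,\varphi(\lambda_k)
\leq\frac1n\sum_i\varphi(r_i)
=\varphi\bigg(\frac{n}{D_q(Z,\frac1n)}\bigg),
\end{equation}
where the two equalities are the definitions \eqref{eq:VS} and \eqref{eq:LCR} rearranged (using $\sum_k\lambda_k=n$ if $q=1$).
Hence $\VS_q(Z)\geq D_q(Z,\frac1n)$.
Letting $q\to\pm\infty$ gives the two infinite orders.
\end{proof}

\section{A test case}

The proof is now complete.
To see both halves of it at work, put $a=1/\sqrt2$ and
\begin{equation}\label{eq:example}
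Z=\begin{pmatrix}1&a&0\\a&1&a\\0&a&1\end{pmatrix}.
\end{equation}
This matrix is singular.
Its nonzero eigenvalues are $\lambda_1=2$ and $\lambda_2=1$, with eigenvectors $u_1=(\frac12,a,\frac12)^\intercal$ and $u_2=(a,0,-a)^\intercal$.
Its row sums are $1+a$, $1+2a$, and $1+a$.
Table~\ref{table:example} lists both sentropies.

\begin{table}[h]
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lcccccc}
\toprule
$q$ & $-\infty$ & $-1$ & $0$ & $1$ & $2$ & $+\infty$\\
\midrule
VS  & 3.00 & 2.12 & 2.00 & 1.89 & 1.80 & 1.50\\
LCR & 1.76 & 1.60 & 1.59 & 1.57 & 1.54 & 1.24\\
\bottomrule
\end{tabular}
\caption{VS and LCR for the matrix in Eq.~\eqref{eq:example}, to two decimal places.}
\label{table:example}
\end{table}

Neither Eq.~\eqref{eq:row} nor Eq.~\eqref{eq:column} holds at all orders.
At $q=5$ and $i=1$, Eq.~\eqref{eq:row} would say that $\frac{17}{2}\leq\frac{17}{4}+3\sqrt2$.
At $q=-1$ and $k=1$, Eq.~\eqref{eq:column} would say that $\frac14\geq\frac92-3\sqrt2$.
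Both are false, because $17>12\sqrt2$.
In each instance the other half of the lemma supplies the bound.

\section{Discussion}

\subsection{What has been simplified}

Table~\ref{table:proofs} compares the two proofs order by order.
The main saving is the Araki-Lieb-Thirring inequality, which is a substantial theorem in its own right and is neither used nor reproved here.
The auxiliary matrices $R$ and $M$, their fractional powers, and the comparisons in the PSD order go with it.
In addition, $q=0$, $q=1$, and $q<0$ no longer need arguments of their own.

\begin{table}[h]
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lll}
\toprule
\textbf{Order} & \textbf{Nguyen et al.\ \cite{nguyen2025}} & \textbf{Section~\ref{sec:theorem}}\\
\midrule
$0<q<\infty$, $q\neq1$ & Spectrum of $M$; Araki-Lieb-Thirring & Eq.~\eqref{eq:finish}\\
$q=1$ & Continuity in $q$ & Eq.~\eqref{eq:finish}\\
$q=0$ & Spectrum, trace, and rank of $M$ & Eq.~\eqref{eq:finish}\\
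$q=+\infty$ & Gershgorin's theorem & Limit\\
$q<0$, full rank & Monotonicity of VS and LCR in $q$ & Eq.~\eqref{eq:finish}; limit at $-\infty$\\
$q<0$, singular & Not covered & Eq.~\eqref{eq:finish}; limit at $-\infty$\\
\bottomrule
\end{tabular}
\caption{What each proof uses at each order.}
\label{table:proofs}
\end{table}

\subsection{The role of rank}

Why does the rank hypothesis disappear?
At negative orders, the proof in \cite{nguyen2025} passes through $\VS_q\geq n\geq D_q$.
The first of these inequalities can fail for singular $Z$, as it does at $q=-1$ in Table~\ref{table:example}.
Eq.~\eqref{eq:square} instead compares each row sum directly with an average of the nonzero eigenvalues, so their number is irrelevant.
The extension includes every dataset with a repeated element, since a repeat gives $Z$ two equal rows.

\section{Conclusion}

Why, then, does VS bound LCR?
Eq.~\eqref{eq:finish} shows that $n/\VS_q$ and $n/D_q$ are power means with the same exponent $q-1$, one of the eigenvalues and the other of the row sums.
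Each row sum is at least an average of eigenvalues, which settles $q\leq2$.
Each eigenvalue is at most an average of row sums, which settles $q\geq2$.

\appendix
\section{Further consequences of the proof}

Neither result below is needed for Theorem~\ref{thm:main}.
The first sharpens it for $q\leq2$.

\begin{cor}
Let $Z$ be as in Theorem~\ref{thm:main}, and let $Z\circ Z$ be the matrix with entries $Z_{ij}^2$.
Then for $q\in[-\infty,2]$,
\begin{equation}
\VS_q(Z)\geq D_q(Z\circ Z,\tfrac1n)\geq D_q(Z,\tfrac1n).
\end{equation}
\end{cor}

\begin{proof}
Let $s_i=\sum_jZ_{ij}^2$ be the row sums of $Z\circ Z$.
Stopping Eq.~\eqref{eq:square} before its last step gives $\sum_k\lambda_k\varphi(\lambda_k)\leq\sum_i\varphi(s_i)\leq\sum_i\varphi(r_i)$ for increasing concave $\varphi$.
Conclude as in Eq.~\eqref{eq:finish}, taking a limit for $q=-\infty$.
\end{proof}

The second says when the two sentropies agree.

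\begin{cor}
Let $Z$ be as in Theorem~\ref{thm:main}, and let $q$ be finite.
Then $\VS_q(Z)=D_q(Z,\frac1n)$ if and only if every entry of $Z$ is $0$ or $1$.
\end{cor}

\begin{proof}
By Eq.~\eqref{eq:finish}, the two agree exactly when Eq.~\eqref{eq:lemma} is an equality for the strictly increasing $\varphi$ used there.
Suppose this is so.
If $q\leq2$, then Eq.~\eqref{eq:square} must be an equality for every $i$, and we sum over $i$.
If $q>2$, then Eq.~\eqref{eq:rayleigh} must be an equality for every $k$, and we multiply by $\lambda_k$ and sum over $k$.
Either way $\sum_k\lambda_k^2=\sum_ir_i$, that is, $\sum_{i,j}Z_{ij}^2=\sum_{i,j}Z_{ij}$.
Since $0\leq Z_{ij}\leq 1$, every entry is $0$ or $1$.

Conversely, suppose every entry is $0$ or $1$.
The matrix $Z$ is a Gram matrix of unit vectors, and $Z_{ij}=1$ exactly when the $i$th and $j$th vectors coincide.
After reordering, $Z$ is therefore block diagonal with all-ones blocks, of sizes $n_1,\dots,n_m$ say.
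Block $k$ contributes one nonzero eigenvalue $n_k$ and $n_k$ row sums equal to $n_k$.
Both sides of Eq.~\eqref{eq:lemma} then equal $\sum_kn_k\varphi(n_k)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{leinster2012}
T.~Leinster and C.~A.~Cobbold, \emph{Measuring diversity: the importance of species similarity}, Ecology \textbf{93} (2012) 477--489.

\bibitem{reeve2016}
R.~Reeve, T.~Leinster, C.~A.~Cobbold, J.~Thompson, N.~Brummitt, S.~N.~Mitchell, and L.~Matthews, \emph{How to partition diversity}, arXiv:1404.6520.

\bibitem{friedman2023}
D.~Friedman and A.~B.~Dieng, \emph{The Vendi Score: a diversity evaluation metric for machine learning}, Transactions on Machine Learning Research (2023), arXiv:2210.02410.

\bibitem{pasarkar2024}
A.~P.~Pasarkar and A.~B.~Dieng, \emph{Cousins of the Vendi Score: a family of similarity-based diversity metrics for science and machine learning}, AISTATS (2024) 3808--3816, arXiv:2310.12952.

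\bibitem{nguyen2025}
P.~Nguyen, J.~Couch, R.~Bansal, A.~Morgan, C.~Tam, M.~Li, R.~Arnaout, and R.~Arnaout, \emph{Which similarity-sensitive entropy (sentropy)?}, arXiv:2511.03849. We refer to the revised version, which proves the bound for all $q\geq0$.

\bibitem{hill1973}
M.~O.~Hill, \emph{Diversity and evenness: a unifying notation and its consequences}, Ecology \textbf{54} (1973) 427--432.

\bibitem{giraldo2012}
L.~G.~Sanchez Giraldo, M.~Rao, and J.~C.~Principe, \emph{Measures of entropy from data using infinitely divisible kernels}, arXiv:1211.2459.

\bibitem{lieb1976}
E.~H.~Lieb and W.~E.~Thirring, \emph{Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities}, in Studies in Mathematical Physics, Princeton University Press (1976).

\bibitem{araki1990}
H.~Araki, \emph{On an inequality of Lieb and Thirring}, Lett.\ Math.\ Phys.\ \textbf{19} (1990) 167--170.

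\bibitem{hoffman1967}
A.~J.~Hoffman, \emph{Three observations on nonnegative matrices}, J.\ Res.\ Nat.\ Bur.\ Standards \textbf{71B} (1967) 39--41.

\bibitem{peierls1938}
R.~Peierls, \emph{On a minimum property of the free energy}, Phys.\ Rev.\ \textbf{54} (1938) 918--919.

\bibitem{berezin1972}
F.~A.~Berezin, \emph{Covariant and contravariant symbols of operators}, Math.\ USSR-Izv.\ \textbf{6} (1972) 1117--1151.

\bibitem{lieb1973}
E.~H.~Lieb, \emph{The classical limit of quantum spin systems}, Commun.\ Math.\ Phys.\ \textbf{31} (1973) 327--340.

\bibitem{nussbaum2009}
M.~Nussbaum and A.~Szko{\l}a, \emph{The Chernoff lower bound for symmetric quantum hypothesis testing}, Ann.\ Statist.\ \textbf{37} (2009) 1040--1057.

\end{thebibliography}

\end{document}
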